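# Class-Wise Weighting for Near Minimax Generalization in Model Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalization in model heterogeneous Federated Learning (FL), where clients keep private feature extractors and train a classifier on a common latent space. The guarantee behind Fed-CMA does not vanish under label skew, even when the class conditional distributions are perfectly aligned. We prove a bound that recovers this guarantee, removes label skew from its heterogeneity term, and charges for the parameters of rare classes only according to the mass they can affect. For linear heads, the bound is minimax optimal up to logarithmic factors for **every** target label distribution, table of label counts and table of conditional mismatches. We also show that, under smooth random label skew, estimating the target label distribution from $N_j$ examples costs $O(1/N_j)$ rather than $O(1/\sqrt{N_j})$.

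## 1 Introduction

Clients with different architectures cannot average their weights, but they can share a classification head. The Fed-CMA paper (Anonymous, 2022) analyzes this scheme in its Theorem 2, and proposes to align class conditional distributions in the latent space. That theorem compares marginal distributions and labeling functions. It therefore penalizes different label frequencies, which conditional alignment leaves untouched.

For example, take a consortium of clinics with hundreds of diagnoses. Each clinic sees a few diagnoses often and many rarely. A partner's extractor may agree with its own on some diagnoses and not on others. One weight per partner cannot express this. One weight per partner and class can, but the usual analysis then multiplies the variance of the weights by the dimension of the entire head.

Our contributions are the following. (i) We prove a bound for arbitrary weights in which complexity is counted along the tail of the label distribution (Theorem 1). It recovers the Fed-CMA bound, and can improve on standard class reweighting bounds by a factor $K$ in sample size, where $K$ is the number of classes. (ii) We prove a lower bound for all algorithms that matches it up to logarithmic factors (Theorem 2). (iii) We remove the $1/\sqrt{N_j}$ cost of unknown label frequencies under smooth random skew (Theorem 3). Table 1 gives a summary.

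| Work | LS | TA | LB |
|---|---|---|---|
| Ben-David et al. (2010), Anonymous (2022), Mansour et al. (2021) | × | × | × |
| Azizzadenesheli et al. (2019), Shui et al. (2021) | ✓ | × | × |
| **This work** | ✓ | ✓ | ✓ |

Table 1: LS: label skew is corrected class by class. TA: the complexity adapts to the label tail. LB: near matching lower bound for all counts and mismatches.

## 2 Model Heterogeneous Federated Learning Formulation

There are $M$ clients and $K\ge2$ classes. Client $i$ has a frozen private extractor $\mathbf u_i$ with values in $\mathbb R^{d_e}$, and $N_i=p_iN$ independent examples, of which $N_{ik}$ have label $k$. The extractors are independent of these examples, as the concentration step of the Fed-CMA proof also requires.

Let $P_{ik}$ be the latent distribution of class $k$ at client $i$. Example $t\in[N]$ has owner $i_t$, label $y_t$ and latent vector $z_t$. Unless stated otherwise we condition on the labels, so the $z_t\sim P_{i_ty_t}$ are independent.

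A head $\mathbf v$ gives a score to each class. For a nonempty $A\subseteq[K]$, the *pruned head* $h_A(\mathbf v,z)$ predicts the class in $A$ with the largest score, with ties broken in a fixed order. Let $\mathcal H=\{h_{[K]}(\mathbf v,\cdot)\}$. We assume the usual measurability of suprema.

**Assumption 1.** *Every pruned head belongs to $\mathcal H$. There is $d\ge1$ such that, for every $A$, the maps $h_A(\mathbf v,\cdot)$ label any $n$ points in at most $(enK)^{d|A|}$ ways.*

This holds for every binary class of VC dimension $d$ that contains the constants. It also holds for linear heads with biases, with $d=d_e+1$. Indeed, a class is pruned by replacing its row with a retained row and lowering the bias. The count follows from Sauer's lemma applied to $n\binom{|A|}2$ homogeneous linear inequalities in $d|A|$ parameters.

The target is client $j$, with label distribution $\pi$. Its risk and excess risk are
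$$\epsilon_j(h)=1-\sum_k\pi_kP_{jk}(h=k),\qquad \mathcal E_j(h)=\epsilon_j(h)-\inf_{h'\in\mathcal H}\epsilon_j(h').$$
We measure conditional alignment by numbers $b_{ik}\geq 0$, with $b_{jk}=0$, such that
$$\sup_{h\in\mathcal H}|P_{ik}(h=k)-P_{jk}(h=k)|\le b_{ik}.\tag{1}$$
Throughout, $c$ and $C$ are positive absolute constants.

## 3 Generalization Result for Model Heterogeneous FL

For client weights $\boldsymbol\alpha$, write $\epsilon_{\boldsymbol\alpha}=\sum_i\alpha_i\epsilon_i$. Theorem 2 of the Fed-CMA paper bounds the excess risk of the weighted empirical minimizer by
$$\tilde O\Bigg(\sqrt{\sum_i\frac{\alpha_i^2}{p_i}}\sqrt{\frac{d_{VC}}N}\Bigg)+B,\qquad B=2\lambda_{\boldsymbol\alpha}+\sum_i\alpha_i\,d_{\mathcal H\Delta\mathcal H}(\tilde{\mathcal D}_i,\tilde{\mathcal D}_j).\tag{2}$$
Here $\tilde{\mathcal D}_i$ is the latent marginal, and $\lambda_{\boldsymbol\alpha}$ compares the induced labeling functions. The proof uses $B$ only through the inequality $2\sup_h|\epsilon_{\boldsymbol\alpha}(h)-\epsilon_j(h)|\le B$, whose derivation treats those labeling functions as members of $\mathcal H$.

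Two things are lost in (2). First, constant heads show that this supremum is at least the largest gap between the pooled and target label frequencies. Second, $d_{VC}$ charges fully for every class, however rare it is at the target.

We allow a weight $\omega_t\ge0$ for each example, depending on the labels but not on the latent vectors. Let $\beta_k=\sum_{t:y_t=k}\omega_t$, and rank the classes so that $\beta_1\ge\dots\ge\beta_K$. Put $m_s=\sum_{k>s}\beta_k$, and let $\mathcal S=\{1,2,4,\dots\}\cap[1,K)$. Define
$$\Psi(D,x)=\max\Big\{\sum_t\omega_ta_te_t:\ a,e\in[0,1]^N,\ \sum_t\omega_ta_t\le x,\ \sum_ta_te_t^2\le D\Big\}.$$
This measures how far $D$ degrees of freedom can overfit on a set of weighted mass $x$. Our statistical and heterogeneity terms are
$$S(\omega)=\sum_{s\in\mathcal S}\Psi(sd,m_s),\qquad 
\Delta(\omega)=\sup_{h\in\mathcal H}\Big|\sum_t\omega_tP_{i_ty_t}(h=y_t)-\sum_k\pi_kP_{jk}(h=k)\Big|.$$
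The estimator is a weighted empirical minimizer over pruned heads (Algorithm 1 in Section 4).

**Theorem 1 (Generalization).** *Under Assumption 1, for any weights $\omega$ and $\delta\in(0,1]$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\mathcal E_j(\hat h)\le48\,S(\omega)\sqrt{\log(2eNK/\delta)}+2\Delta(\omega).$$
*Moreover, $\Delta(\omega)\le\bar\Delta(\omega):=\sum_t\omega_tb_{i_ty_t}+\|\beta-\pi\|_1$.*

One weight per client recovers (2), with $Kd$ in the role of $d_{VC}$.

**Corollary 1.** *Let $\omega_t=\alpha_{i_t}/N_{i_t}$. With probability at least $1-2\delta$ over labels and features,*
$$\mathcal E_j(\hat h)\le C\sqrt{\sum_i\frac{\alpha_i^2}{p_i}}\sqrt{\frac{Kd\log(NK/\delta)}N}+2\sup_{h\in\mathcal H}|\epsilon_{\boldsymbol\alpha}(h)-\epsilon_j(h)|.$$

At the best weights, Theorem 1 cannot be improved beyond logarithms. Fix $\pi$, $(N_{ik})$ and $(b_{ik})$, all known to the learner. Let $R^*$ be the minimax expected excess risk over all $(P_{ik})$ satisfying (1). The learner sees all latent examples, may randomize, and may output any classifier.

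**Theorem 2 (Minimax Rate).** *For linear heads with $d_e\ge5$, and for every $\pi$, $(N_{ik})$ and $(b_{ik})$,*
$$\frac{c\,R}{\log K}\le R^*\le C\,R\sqrt{\log(NK)},\qquad R=\min\Big\{1-\max_k\pi_k,\ \inf_\omega\big[S(\omega)+\bar\Delta(\omega)\big]\Big\}.$$
*The lower bound holds even if (1) is required in total variation.*

**Role of the representations:** With $\beta=\pi$, the extractors enter only through the conditional mismatches $b_{ik}$. Perfect conditional alignment therefore gives zero heterogeneity cost, whatever the clients' label frequencies.

**Role of the label tail:** Passing from $s$ to $2s$ classes adds $sd$ parameters. The new classes can gain at most $m_s$ in accuracy, so a good head gives up at most $m_s$ on the old classes. The new parameters thus overfit only on a set of mass $m_s$. Our proof chains this observation over $s$.

**Comparison with existing generalization bounds:** Bound (2) follows Ben-David et al. (2010). Its sharper form with the mixture discrepancy, as in Corollary 1, is known (Mansour et al., 2021, Proposition 1). Reweighting classes and comparing class conditional distributions are also known ideas (Azizzadenesheli et al., 2019; Tachet des Combes et al., 2020; Shui et al., 2021). The second moment analysis of such weights (Cortes et al., 2010) gives a statistical term of order $\sqrt{Kd}\,\|\omega\|_2$, up to logarithms. We always have $S(\omega)\le4\sqrt{Kd}\,\|\omega\|_2$, and Section 5 exhibits a gap of order $\sqrt K$. Maity et al. (2022) obtain minimax rates for binary label shift under smoothness assumptions. To our knowledge, the term $S(\omega)$ and the characterization in Theorem 2 are new, even when all $b_{ik}=0$.

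## 4 Class-Wise Weighting and Pruning

Write $h_r$ for the head pruned to the $\min(r,K)$ classes of largest weight.

**Algorithm 1** Pruned weighted empirical minimization

> **At Server:**
> 1. Collect the label counts, choose $\omega$, and set $L=4\log(2eNK/\delta)$.
> 2. Let $\hat s$ be the smallest $s\in\mathcal S$ with $m_s\le2\sqrt L\,\Psi(sd,m_s)$. If there is none, let $\hat s=2^{\lceil\log_2K\rceil}$.
>
> **At the Workers, jointly:**
>
> 3. Maximize $\sum_t\omega_t\mathbf 1\{h_r(\mathbf v,z_t)=y_t\}$ over $\mathbf v$ and $r\in\{1,2,4,\dots,\hat s\}$.
> 4. Return the maximizer $\hat h=h_{\hat r}(\hat{\mathbf v},\cdot)$.

No extractor is shared. As in (2), we analyze exact empirical minimization of the zero-one loss. The proof of Theorem 2 yields near optimal weights of a simple form: spread $\pi_k$ evenly over the class $k$ examples of the clients with $b_{ik}\le\theta_k$. The thresholds $\theta_k$ come from $\lceil\log_2K\rceil$ convex programs.

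When $\pi$ is unknown, we use the label frequencies $\hat\pi$ of the target's $N_j$ examples. Learning $K$ mixture weights costs order $\sqrt{K/N_j}$ in the worst case (Mansour et al., 2021). On average over a smooth skew, the cost is of second order.

**Theorem 3 (Unknown Label Distribution).** *Let Assumption 1 hold, and fix $(P_{ik})$ and the labels of the other clients. Let $\pi=\operatorname{softmax}(\vartheta)$, where $\vartheta\in\mathbb R^K$ has a $C^1$ density $\psi$ with $V=\sum_k\int|\partial_k\psi|<\infty$. Draw the target's labels i.i.d. from $\pi$. For any weights computed from the labels with $\beta=\hat\pi$, Algorithm 1 with $\delta=1/N$ satisfies*
$$\mathbb E\,\mathcal E_j(\hat h)\le\mathbb E\Big[48\,S(\omega)\sqrt{\log(2eN^2K)}+2\sum_t\omega_tb_{i_ty_t}\Big]+\frac1N+\frac V{2N_j}.$$

## 5 Examples

We use linear heads. The calculations are in Appendix E.

**Long tailed target.** Let $\pi_k\propto k^{-a}$ for a fixed $a>1$, and let all $b_{ik}=0$. The federation holds $N/K$ examples of each class, and the other clients have uniform label distributions. For large $K$, every $\boldsymbol\alpha$ in Corollary 1 leaves either a constant heterogeneity term or the local rate $\sqrt{Kd/N_j}$. The second moment bound for weights with $\beta=\pi$ gives $K\sqrt{d/N}$. Up to a logarithm, Theorem 1 gives
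$$\sqrt{Kd/N}\quad(a>2),\qquad\qquad K^{1-a/2}\sqrt{Kd/N}\quad(1<a<2).$$
Both rates are optimal for large $N$.

**Dirichlet skew.** Let $\pi\sim\mathrm{Dir}(\gamma,\dots,\gamma)$, as in Hsu et al. (2019). Suppose the other clients hold at least $N/(2K)$ examples of each class, and all $b_{ik}\le b$. Then, for every $\gamma>0$,
$$\mathbb E\,\mathcal E_j(\hat h)\le C\log(NK)\sqrt{\frac{Kd}N}+2b+\frac{K\min(\gamma,\sqrt\gamma)}{N_j}.\tag{3}$$
Up to a logarithm, the first term is the rate for $N$ i.i.d. examples, however severe the skew.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax excess risk of learning a linear head on private representations under class conditional mismatch. Two questions remain. (i) Can the logarithmic gap in Theorem 2 be closed? (ii) What is the optimal rate when the $b_{ik}$ are unknown? Chakraborty and Maity (2026) and Hanneke and Xu (2026) study the cost of such adaptation in other multi-source models.

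## A Additional Preliminaries

Let $\hat P$ be the measure with mass $\omega_t$ at $(z_t,y_t)$, and let $P=\mathbb E\hat P$. Both have label marginal $\beta$.

The function $\Psi$ is nondecreasing in each argument. The Cauchy–Schwarz inequality and the substitution $e\mapsto e/\sqrt L$ give, for $L\ge1$,
$$\Psi(D,x)\le\min\big\{x,\ \sqrt D\,\|\omega\|_2,\ \sqrt{Dx\|\omega\|_\infty}\big\},\qquad\Psi(LD,x)\le\sqrt L\,\Psi(D,x).\tag{4}$$
If $K'$ classes have positive weight, then $m_s=0$ for $s\ge K'$. Summing a geometric series gives
$$S(\omega)\le4\sqrt{K'd}\,\|\omega\|_2.\tag{5}$$

The next lemma combines offset symmetrization (Liang et al., 2015) with the separate treatment of large and small coefficients in Rademacher sums (Montgomery-Smith, 1990).

**Lemma 1.** *Let a family of sets have at most $\Pi$ traces on any $2N$ labeled points. Suppose $\omega\ne0$, $x>0$, $D\ge\log(2\Pi/\delta')$ and $\Psi(D,x)\le x/2$. With probability at least $1-\delta'$, every $E$ in the family with $\min\{P(E),\hat P(E)\}\le x$ satisfies $|P(E)-\hat P(E)|\le6\Psi(D,x)$.*

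*Proof.* For $\lambda>0$, set $e_t=\min(1,\lambda\omega_t)$ and
$$F(u)=\max\Big\{\sum_t\omega_ta_te_t:\ a\in[0,1]^N,\ \sum_t\omega_ta_t\le u\Big\}.$$
This function is concave and nondecreasing, with $F(0)=0$. As $\lambda$ ranges over $(0,\infty)$, the product $\lambda F(x)$ varies continuously from $0$ to $\infty$. Fix $\lambda$ with $\lambda F(x)=D$. A maximizer $a$ for $F(x)$ has $\sum_ta_te_t^2\le\lambda F(x)=D$, so $F(x)\le\Psi(D,x)$.

For a set $E$, write $\xi_t=\mathbf 1_E(z_t,y_t)$ and $\bar\xi_t=\mathbb E\xi_t$. Define
$$Z_\pm=\sup_E\ \lambda\sum_t\omega_t\big[\pm(\bar\xi_t-\xi_t)-e_t(\bar\xi_t+\xi_t)\big].$$
By Jensen's inequality, $\mathbb E\exp(Z_\pm)$ does not decrease when $\bar\xi_t$ is replaced by the indicator $\xi_t'$ on an independent copy of the sample. Swapping the two copies at random multiplies each $\xi_t'-\xi_t$ by an independent sign. Given both samples, the supremum has at most $\Pi$ distinct terms. The exponential of each term has expectation
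$$\prod_t\cosh\big(\lambda\omega_t|\xi_t'-\xi_t|\big)\exp\big(-\lambda\omega_te_t(\xi_t'+\xi_t)\big)\le1,$$
since $\cosh u\le\exp(\min(u,u^2))$ for $u\ge0$. Hence $\mathbb E\exp(Z_\pm)\le\Pi$. By Markov's inequality, both $Z_+\le D$ and $Z_-\le D$ with probability at least $1-\delta'$.

On this event, let $E$ be as in the statement and put $\Gamma=|P(E)-\hat P(E)|$. By concavity,
$$\Gamma\le D/\lambda+F(x)+F(x+\Gamma)\le3F(x)+\Gamma F(x)/x\le3F(x)+\Gamma/2.$$
Thus $\Gamma\le6F(x)\le6\Psi(D,x)$. □

## B Proof of Generalization Result

*Proof of Theorem 1.* Write $\Psi_s=\Psi(sd,m_s)$ and $G_r(\mathbf v)=\{(z,y):h_r(\mathbf v,z)=y\}$. A class that wins among $r$ classes also wins in every subset containing it. So for $s\le r$,
$$G_r\cap\{y\le s\}\subseteq G_s\subseteq\{y\le s\}.\tag{6}$$

*Step 1: deviations at one level.* Fix $s\in\mathcal S$ with $s<\hat s$. Consider the sets $G_s(\mathbf v)\setminus G_{2s}(\mathbf v)$ and $G_{2s}(\mathbf v)\setminus G_s(\mathbf v)$, over all $\mathbf v$. They have at most $\Pi=2(2eNK)^{3sd}$ traces on $2N$ points, and $\log(2\Pi K/\delta)\le Lsd$. By (4) and the choice of $\hat s$,
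$$\Psi(Lsd,m_s)\le\sqrt L\,\Psi_s<m_s/2.$$
Apply Lemma 1 with $\delta'=\delta/K$, and take a union bound over $s$. With probability at least $1-\delta$, at every such level, each of these sets with $P$-mass or $\hat P$-mass at most $m_s$ has deviation at most $6\sqrt L\,\Psi_s$. We work on this event.

*Step 2: chaining.* Let $Q\in\{P,\hat P\}$, and let $r\le\hat s$ be a power of two. Call $(\mathbf v,r)$ *$Q$-stable* if $Q(G_r(\mathbf v))\ge Q(G_s(\mathbf v))$ for all powers of two $s<r$. For such a pair and such an $s$, (6) gives
$$Q(G_s\setminus G_{2s})\le Q(G_s\setminus G_r)\le Q(G_r\setminus G_s)\le m_s,\qquad Q(G_{2s}\setminus G_s)\le m_s.$$
Also $P(G_1)=\hat P(G_1)=\beta_1$. Telescoping over $s=1,2,\dots,r/2$ therefore gives
$$|P(G_r)-\hat P(G_r)|\le12\sqrt L\sum_{s\in\mathcal S,\ s<\hat s}\Psi_s.\tag{7}$$

*Step 3: comparison.* The pair $(\hat{\mathbf v},\hat r)$ is $\hat P$-stable. Given any $\mathbf v$, choose a power of two $r\le\hat s$ maximizing $P(G_r(\mathbf v))$. Then $(\mathbf v,r)$ is $P$-stable, and (6) gives
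$$P(G_r(\mathbf v))\ge P(G_{\hat s}(\mathbf v))\ge P(G_K(\mathbf v))-m_{\hat s}.$$
Either $\hat s\ge K$ and $m_{\hat s}=0$, or $\hat s\in\mathcal S$ and $m_{\hat s}\le2\sqrt L\,\Psi_{\hat s}$. Using (7) for both pairs, together with the empirical optimality of $\hat h$, we obtain
$$P(G_K(\mathbf v))-P(G_{\hat r}(\hat{\mathbf v}))\le24\sqrt L\,S(\omega).$$
Replacing $P$ by the target distribution changes each of the two accuracies by at most $\Delta(\omega)$. This proves the first claim. The second follows by replacing each $P_{i_ty_t}$ with $P_{jy_t}$ using (1), and then replacing $\beta$ with $\pi$. □

*Proof of Corollary 1.* Here $\sum_t\omega_t=1$ and $\|\omega\|_2^2=N^{-1}\sum_i\alpha_i^2/p_i$, so (5) handles $S(\omega)$. We have
$$\Delta(\omega)\le\sup_h|\epsilon_{\boldsymbol\alpha}(h)-\epsilon_j(h)|+U,\qquad U=\sup_{\mathbf v}\big|\mathbb E[\hat P(G_K(\mathbf v))\mid\text{labels}]-\mathbb E\hat P(G_K(\mathbf v))\big|,$$
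where the last expectation is also over the labels. Let $\Pi=(2eNK)^{Kd}$. Jensen's inequality, symmetrization of the pairs $(z_t,y_t)$, and $\cosh u\le\exp(u^2/2)$ give
$$\mathbb E\exp(\lambda U)\le2\Pi\exp(\lambda^2\|\omega\|_2^2/2)\quad\text{for all }\lambda>0.$$
Hence $U\le\|\omega\|_2\sqrt{2\log(2\Pi/\delta)}$ with probability at least $1-\delta$. □

## C Proof of Minimax Result

Rank the classes so that $\pi_1\ge\pi_2\ge\dots$, and put $\tau_s=\sum_{k>s}\pi_k$. Classes with $\pi_k=0$ receive weight zero and are omitted from all sums. Define
$$n_k(u)=\sum_iN_{ik}\mathbf 1\{b_{ik}\le u\},\qquad r_k(g)=\int_0^g\sqrt{n_k(u/\pi_k)}\,du.$$
The function $r_k$ is convex and piecewise linear, with right derivative $\sqrt{n_k(g/\pi_k)}$. For $s\in\mathcal S$, with the convention $0/0=0$, let
$$\rho_s=\max\Big\{\sum_kg_k:\ 0\le g_k\le x_k\le\pi_k,\ \ \sum_kx_k\le\tau_s,\ \ \sum_k\frac{r_k(g_k)^2}{\pi_kx_k}\le sd\Big\}.\tag{8}$$
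The feasible set is compact, since $r_k(g_k)^2/x_k\le Nx_k$ makes the last constraint continuous. Let $(g^s,x^s)$ be a maximizer. The next two lemmas extract good weights and a hard instance from these maximizers.

**Lemma 2.** $R\le3\sum_{s\in\mathcal S}\rho_s$.

*Proof.* We first show that if $(g,x)$ satisfies the linear constraints of (8), then
$$\sum_k\frac{g_k^2\,n_k(g_k^s/\pi_k)}{\pi_kx_k}\le sd\quad\Longrightarrow\quad\sum_kg_k\le\rho_s.\tag{9}$$
For small $\eta>0$,
$$r_k(g_k^s+\eta g_k)=r_k(g_k^s)+\eta g_k\sqrt{n_k(g_k^s/\pi_k)}.$$
Since $(u+u')^2/(v+v')\le u^2/v+u'^2/v'$, the last sum in (8) is at most $(1+\eta)sd$ at the point $(g^s+\eta g,\,x^s+\eta x)$. Dividing this point by $1+\eta$ divides that sum by at least $1+\eta$, because $r_k$ is convex and vanishes at zero. The resulting point is feasible. Optimality gives $\rho_s+\eta\sum_kg_k\le(1+\eta)\rho_s$, which proves (9).

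Set $\theta_k=\max_sg_k^s/\pi_k$ and $\bar n_k=n_k(\theta_k)$. Let $T_k$ be the set of the $\bar n_k$ class $k$ examples whose owners have $b_{ik}\le\theta_k$. Give each of them weight $\pi_k/\bar n_k$, and give all other examples weight zero. Then $\beta_k=\pi_k\mathbf 1\{\bar n_k>0\}$, so $m_s\le\tau_s$.

Let $(a,e)$ be feasible for $\Psi(sd,m_s)$. Put $x_k=\sum_{t\in T_k}\omega_ta_t$ and $g_k=\sum_{t\in T_k}\omega_ta_te_t$. The linear constraints of (8) hold, and Cauchy–Schwarz gives
$$\frac{g_k^2\bar n_k}{\pi_kx_k}\le\sum_{t\in T_k}a_te_t^2.$$
As $n_k(g_k^s/\pi_k)\le\bar n_k$, (9) yields $\Psi(sd,m_s)\le\rho_s$. Thus $S(\omega)\le\sum_s\rho_s$. Moreover,
$$\sum_t\omega_tb_{i_ty_t}\le\sum_k\pi_k\theta_k\le\sum_s\rho_s.$$

It remains to treat $\nu=\|\beta-\pi\|_1=\sum_{k:\bar n_k=0}\pi_k$. Apply (9) with $s=1$ and with $g=x$ supported on these classes, of total mass $\min(\nu,\tau_1)$. This gives $\min(\nu,\tau_1)\le\rho_1$. Hence either $\tau_1\le\rho_1$, or $S(\omega)+\bar\Delta(\omega)\le3\sum_s\rho_s$. Both cases prove the lemma. □

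**Lemma 3.** *For every $s\in\mathcal S$, we have $R^*\ge\rho_s/896$.*

*Proof.* We use Assouad's method (Tsybakov, 2009). Set $g=g^s/4$ and $x=x^s$, and define
$$c_k=\frac{g_k^2\,n_k(g_k/\pi_k)}{\pi_kx_k}.$$
Since $r_k(g_k^s)\ge3g_k\sqrt{n_k(g_k/\pi_k)}$, we have $\sum_kc_k\le sd/9$.

*Step 1: pairing the classes.* Split the classes with $g_k>0$ into four families. The first consists of those with $c_k>d$. The remaining ones are split into class $1$, the even classes, and the odd classes above $1$. Some family $\mathcal F$ has $\sum_{k\in\mathcal F}g_k\ge\rho_s/16$.

A *site* consists of a mass $\mu>0$ and two classes, a *leaf* and a *center*. One of the two lies in $\mathcal F$ and is called *noisy*. We construct sites with three properties.

- (a) A leaf occurs in no other site.
- (b) The sites containing class $k$ have total mass at most $\pi_k$.
- (c) For $k\in\mathcal F$, the sites where $k$ is noisy have total mass $x_k$, and each satisfies $\mu c_k/x_k\le d$.

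For the even or odd family, give each $k\in\mathcal F$ one site, with leaf $k$, center $k-1$ and mass $x_k$. For the family consisting of class $1$, use center $1$ and distribute $x_1\le\tau_1$ over the other classes as leaves.

For the first family, its members are the centers. Cut each $x_k$ into $\lceil c_k/d\rceil$ equal pieces. Fill the pieces one at a time with classes outside $\mathcal F$, each forming a single site as a leaf. A leaf $l$ contributes its full mass $\pi_l$ unless the current piece needs less. Each piece thus has at most one partly used leaf. The number of centers and partly used leaves is at most $3\sum_kc_k/d\le s$. If the leaves run out, the fully used ones have mass at least $\tau_s\ge\sum_kx_k$. So all pieces are filled.

*Step 2: the distributions.* Treat each class in no site as a center without leaves. Give the classes distinct integer positions $\ell_k$, so that each center and its leaves occupy a block of consecutive integers. Let $q=\lfloor(d_e-3)/2\rfloor\ge1$, so that $d\le7q$. We use the points
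$$z(\ell,r)=(\ell,\ell^2,\mathbf e_r)\in\mathbb R^{d_e},\qquad r\in\{0,\pm1,\dots,\pm q\},$$
where the $\mathbf e_r$ are distinct standard basis vectors of $\mathbb R^{d_e-2}$.

Consider a site with leaf $l$, mass $\mu$, noisy class $k$ and other class $k'$. Put $\varepsilon_k=g_k/(7x_k)\le1/28$. For each $r\in[q]$, draw an independent uniform sign $\sigma_{lr}$. At $z(\ell_l,\pm r)$, give the target joint mass
$$\frac{\mu}{2q}(1\pm\sigma_{lr}\varepsilon_k)\ \text{ with label }k,\qquad\frac\mu{2q}\ \text{ with label }k'.$$
Place the remaining mass of each class $k$ at $z(\ell_k,0)$. By (b), this defines a distribution with label marginal $\pi$.

Set $P_{ik}=P_{jk}$ if $b_{ik}\le g_k/\pi_k$. Otherwise let $P_{ik}$ be the same conditional distribution with all signs replaced by zero. The two versions are within $g_k/\pi_k$ in total variation, so (1) holds. Classes of mass zero get any fixed common distribution. The instance is compatible with a common deterministic labeling function: take raw inputs $(z,y)$ and extractors that discard $y$.

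*Step 3: the Bayes classifier is a linear head.* Every quadratic in $\ell$ is affine in $z$. Give a center whose block is $[A,A']$ the score
$$f(\ell)=(\ell-A+\tfrac12)(A'+\tfrac12-\ell),$$
which is positive on its block and negative at all other integers. Give each of its leaves $l$ the score
$$f(\ell_l)-\Lambda(\ell-\ell_l)^2+\langle w_l,\mathbf e_r\rangle,$$
where $w_l$ has entries $\pm1$. For large $\Lambda$, this score is negative at all integers $\ell\ne\ell_l$. At $\ell=\ell_l$, the entries of $w_l$ choose freely between leaf and center for each $r$. Classes of mass zero get score $-1$. Thus $\mathcal H$ contains a Bayes classifier for every choice of signs.

*Step 4: testing.* Flipping $\sigma_{lr}$ changes the law of only $n_k(g_k/\pi_k)$ examples. For each of them, it swaps two probabilities $u(1\pm\varepsilon_k)$, where $u=\mu/(2q\pi_k)$. The Kullback–Leibler divergence per example is
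$$2u\varepsilon_k\log\frac{1+\varepsilon_k}{1-\varepsilon_k}\le6u\varepsilon_k^2.$$
By (c), the total divergence is at most $3\mu c_k/(49qx_k)\le3/7$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation.

The flip changes the Bayes label at $z(\ell_l,r)$. Averaged over the signs, any learner therefore misses that label with probability at least $1/4$, at a cost of at least $\mu\varepsilon_k/(2q)$. Summing over $r\in[q]$ and the sites gives expected excess risk at least
$$\sum_{k\in\mathcal F}\frac{x_k\varepsilon_k}8=\sum_{k\in\mathcal F}\frac{g_k}{56}\ge\frac{\rho_s}{896}.\qquad\square$$

*Proof of Theorem 2.* Lemmas 2 and 3 give $R^*\ge R/(2688\lceil\log_2K\rceil)$.

For the upper bound, the constant prediction of class $1$ has excess risk at most $\tau_1$. This suffices if $R\ge\tau_1/2$, so suppose $R<\tau_1/2$.

Any $\omega$ with $\|\beta-\pi\|_1<\tau_1/2$ has $m_1\ge\tau_1/2$ and $\|\omega\|_\infty\ge1/(2N)$. Using only its heaviest example in the definition of $\Psi$ gives $S(\omega)\ge\min\{\tau_1/2,\,1/(2N)\}$. Every other $\omega$ has $\bar\Delta(\omega)\ge\tau_1/2$. Hence $R\ge1/(2N)$.

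Now apply Theorem 1 with $\delta=1/N$ to weights with $S(\omega)+\bar\Delta(\omega)\le2R$. The failure event contributes at most $1/N\le2R$ to the expectation. □

## D Proof for Unknown Label Distributions

We use the principle that calibration error controls decision regret (see Kleinberg et al., 2023), and the integration by parts of Diaconis and Ylvisaker (1979).

*Proof of Theorem 3.* For a label distribution $p$, let $A_p(h)=\sum_kp_kP_{jk}(h=k)$ and $A_p^*=\sup_{h\in\mathcal H}A_p(h)$. Then
$$\mathcal E_j(\hat h)=\big[A_\pi^*-A_{\hat\pi}^*\big]+\big[A_{\hat\pi}^*-A_{\hat\pi}(\hat h)\big]+\big[A_{\hat\pi}(\hat h)-A_\pi(\hat h)\big].$$
The first bracket has nonpositive mean, because $A_p^*$ is convex in $p$ and $\mathbb E[\hat\pi\mid\pi]=\pi$. For the second, condition on the labels and apply Theorem 1 with $\hat\pi$ in place of $\pi$. This gives all terms of the claim except the last.

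Given the labels, $\hat h$ is independent of $\pi$, and the posterior mean of $\pi$ is $\bar\pi=\mathbb E[\pi\mid\hat\pi]$. The class accuracies lie in $[0,1]$ and $\sum_k(\hat\pi_k-\bar\pi_k)=0$. So the third bracket has mean at most $\frac12\mathbb E\|\hat\pi-\bar\pi\|_1$.

Let $Q_{\mathbf n}(\vartheta)$ be the probability that the target's count vector is $\mathbf n$. Then $\partial_kQ_{\mathbf n}=(\mathbf n_k-N_j\pi_k)Q_{\mathbf n}$. Both $Q_{\mathbf n}$ and this derivative are bounded, while $\psi$ and $\partial_k\psi$ are integrable. Integrating by parts,
$$N_j\,\mathbb E|\hat\pi_k-\bar\pi_k|=\sum_{\mathbf n}\Big|\int\psi\,\partial_kQ_{\mathbf n}\Big|=\sum_{\mathbf n}\Big|\int Q_{\mathbf n}\,\partial_k\psi\Big|\le\int|\partial_k\psi|.$$
Summing over $k$ bounds the mean of the third bracket by $V/(2N_j)$. □

## E Details of the Examples

**Long tailed target.** Constants here may depend on $a$. The constant head predicting class $1$ shows that $\sup_h|\epsilon_{\boldsymbol\alpha}(h)-\epsilon_j(h)|\ge(1-\alpha_j)(\pi_1-1/K)$. Considering $\alpha_j\le1/2$ and $\alpha_j>1/2$ gives the claim about client weights.

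For our bound, take $\omega_t=K\pi_{y_t}/N$. Then $\bar\Delta(\omega)=0$, $\|\omega\|_2\asymp\sqrt{K/N}$ and $m_s\lesssim s^{1-a}$. By (4),
$$S(\omega)\lesssim\sqrt{Kd/N}\,\sum_{s\in\mathcal S}s^{1-a/2},$$
which gives both rates.

For optimality, use only class $1$ in (8), with $x_1=\min(\pi_1,\tau_s)$ and $g_1=\sqrt{sd\pi_1x_1K/N}$. This is feasible for large $N$. Apply Lemma 3 with $s=1$ when $a>2$, and with $s\in\mathcal S\cap(K/4,K/2]$ when $a<2$.

**Dirichlet skew.** Take $\vartheta_k=\log X_k$, where the $X_k$ are independent $\mathrm{Gamma}(\gamma,1)$ variables. Then $\partial_k\log\psi=\gamma-X_k$, so
$$V=K\,\mathbb E|X_1-\gamma|\le K\min(2\gamma,\sqrt\gamma).$$
Spread $\hat\pi_k$ evenly over all class $k$ examples, so that $\|\omega\|_2^2\le2K\|\hat\pi\|_2^2/N$. The Dirichlet moments give
$$\mathbb E\|\hat\pi\|_2^2\le\frac1{N_j}+\frac{\gamma+1}{K\gamma+1}.$$
In the Pólya urn description, draw $t+1$ is a new class with probability at most $K\gamma/(K\gamma+t)\le(1+K\gamma)/(t+1)$. Thus the number $K'$ of observed classes satisfies
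$$\mathbb EK'\le\min\{N_j,\ K,\ (1+K\gamma)\log(eN_j)\}.$$
Treating $\gamma\ge1$ and $\gamma<1$ separately gives $\mathbb EK'\cdot\mathbb E\|\hat\pi\|_2^2\le3\log(eN_j)$. By (5) and Cauchy–Schwarz,
$$\mathbb ES(\omega)\le4\sqrt{6Kd\log(eN_j)/N}.$$
Theorem 3 now yields (3).
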